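\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ACC}{\mathcal{ACC}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tnc}{TNC}

\title{Reliable Active Learning of Halfspaces from Noisy Comparisons:\\ Optimal Noise Dependence in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

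\begin{document}
\maketitle

\begin{abstract}
Comparison queries let an active learner classify with exponentially fewer queries than labels alone, and Hopkins, Kane, Lovett, and Mahajan showed how to use them under persistent noise. Their learners are costly. Under Massart noise with advantage $\lambda$ the number of queries scales as $\lambda^{-10}$, under Tsybakov noise with exponent $\kappa$ it scales as $\eps^{-14(\kappa-1)}$, and neither running time is polynomial in all parameters. We give a polynomial time algorithm that reliably learns non-homogeneous halfspaces in $\R^d$ with $d/\lambda^2$ queries, up to logarithmic factors. It works over every bounded continuous distribution with little mass near the target hyperplane, and it never uses a point in more than one query. Under Tsybakov noise the same algorithm achieves the rate $\eps^{-2(\kappa-1)}$. We prove that both rates are optimal. For isotropic log-concave distributions we also determine the dependence on dimension: the query complexity is $d^{\kappa}\eps^{-2(\kappa-1)}$ up to logarithmic factors.
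\end{abstract}

\section{Introduction}

Unlabeled data is usually cheap, and the expert attention needed to label it is not. In \emph{active learning}, an algorithm draws unlabeled points freely and pays only for the questions it asks about them. The hope is to reach error $\eps$ with a number of questions that grows like a power of $\log(1/\eps)$ rather than like $1/\eps$.

For halfspaces, labels alone do not fulfil this hope. They suffice for halfspaces through the origin over isotropic log-concave distributions \cite{BL13}. They fail for general distributions in the plane \cite{Das04}, and for non-homogeneous halfspaces even over a Gaussian pool of polynomial size \cite{DKM24}. Kane, Lovett, Moran, and Zhang \cite{KLMZ17} found that the picture changes if the learner may also ask which of two points lies further to the positive side. With such \emph{comparison queries}, halfspaces with margin $\tau$ can be learned over any distribution on the unit ball with about $d\log(1/\tau)\log(1/\eps)$ queries. Hopkins, Kane, and Lovett \cite{HKL20} replaced the margin by weak concentration and anti-concentration. These learners are also reliable in the sense of Rivest and Sloan \cite{RS88}: they may abstain, but they never err.

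These results assume that every answer is correct. For noisy labels, a line of work running from Awasthi et al.\ \cite{ABHU15} to Zhang and Li \cite{ZL21} led to efficient algorithms with about $d/\lambda^2$ queries when each label is correct with probability at least $1/2+\lambda$. They need a homogeneous target and a distribution whose planar marginals have densities bounded above, and bounded below near the origin. Without distributional assumptions, statistical query algorithms need super-polynomial time to approach the Bayes optimal error, even with all labels in hand \cite{CKMY20,DK22}. Xu et al.\ \cite{XZMSD17} used noisy comparisons as a subroutine in label based algorithms. Kontonis, Ma, and Tzamos \cite{KMT24} obtained noise tolerance from a different primitive, threshold statistical queries.

The closest work to ours is by Hopkins, Kane, Lovett, and Mahajan \cite{HKLM20}, who made the comparison based learners tolerate Massart and Tsybakov noise. Their noise is \emph{persistent}, so asking a question twice gains nothing. They clean the answers by noisy sorting \cite{BM09}, at a high price. Under Massart noise their learner makes about $d/\lambda^{10}$ queries, and the exponent of its running time is $\tilde O(\lambda^{-5})$. Under Tsybakov noise it takes exponential time and about $\eps^{-14(\kappa-1)}$ queries, against their lower bound of $\eps^{-\min(1,\kappa-1)}$. This leaves a basic question: how much does persistent noise really cost, and can that cost be met in polynomial time?

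We show that it costs a factor of $\lambda^{-2}$, up to logarithms, just as if every question could be repeated with independent errors. Our algorithm runs in polynomial time and needs no assumption on the shape of the distribution. It handles both noise models at once, and it asks less of the noise than \cite{HKLM20} does. In particular, errors on comparisons that share a point may be arbitrarily correlated.

The algorithm does not use noisy sorting. It first spends about $d/\lambda^2$ comparisons to learn a norm with two properties. Points that are close in this norm have nearly the same value under the target, and almost every point has many close neighbors. From then on, the learner can in effect repeat a question by asking it about new neighbors.

Sections~\ref{sec:prelim}, \ref{sec:results}, and \ref{sec:tech} give definitions, results, and techniques. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:apps} proves the lower bound and derives the upper bounds for Massart and Tsybakov noise.

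\subsection{Preliminaries}\label{sec:prelim}

\subsubsection{Basic Definitions}
Let $B$ be the Euclidean unit ball in $\R^d$. The target is an unknown affine function $h(x)=\ip vx+b$. Unless stated otherwise, $\|v\|=1$. The learner draws independent points from an unknown distribution $D$, and may query only points it has drawn. As in \cite{HKLM20}, $D$ is \emph{continuous}, by which we mean that it has no atoms. A label query asks for $\sign(h(x))$, and a comparison query asks for $\sign(h(x)-h(y))$. We call $h(x)$, respectively $h(x)-h(y)$, the \emph{gap} of the query.

Running time counts arithmetic operations and unlabeled draws. The notation $\tilde O(f)$ hides factors polylogarithmic in $f$. Throughout, $\lambda,\eps,\delta\in(0,1/2]$, and the learner is given all numerical parameters of the model.

\subsubsection{Noisy Learning}
A query is \emph{fresh} if none of its points appeared in an earlier query. We constrain the oracle only on fresh queries.

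\begin{definition}[Noise profile]
Let $g:(0,\infty)\to[0,1/2]$ be nondecreasing. The oracle has \emph{profile} $g$ if every fresh query with gap $u\ne0$ is answered correctly with probability at least $1/2+g(|u|)$, conditioned on all earlier draws, coin tosses, and answers. It has \emph{advantage $\lambda$ at resolution $\gamma$} if it has a profile $g$ with $g(\gamma)\ge\lambda$.
\end{definition}

This covers all three models of \cite{HKLM20}.
\begin{itemize}
\item Massart noise has profile $g\equiv\lambda$.
\item Under the Tsybakov Low Noise Condition $\tnc(m,M,\kappa,\eps_0)$, where $m<M$ and $\kappa\ge1$, the advantage over $1/2$ lies between $m|u|^{\kappa-1}$ and $M|u|^{\kappa-1}$ for $|u|\le\eps_0$, and is at least $m\eps_0^{\kappa-1}$ otherwise. It has profile $g(t)=m\min(t,\eps_0)^{\kappa-1}$.
\item The Generalized Tsybakov Low Noise Condition bounds the advantage between two monotone functions $g_L\le g_U$. It has profile $g_L$. Our algorithms never use $g_U$.
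\end{itemize}
The definition also covers noise attached to points. Suppose an expert perceives each $x$ as having value $h(x)+\xi_x$, where the offsets $\xi_x$ are independent standard Gaussians, fixed once and for all. This oracle has a Tsybakov profile with $\kappa=2$. Its answers are perfectly transitive, so sorting cannot expose any of its errors.

\subsubsection{ARPU-Learning}
We use the Almost Reliable and Probably Useful model of \cite{HKLM20}, with its two failure probabilities merged into one.

\begin{definition}[ARPU-learning]
An algorithm \emph{$(\eps,\delta)$-ARPU-learns} $h$ over $D$ if, with probability at least $1-\delta$, it outputs $f:\R^d\to\{-1,+1,\bot\}$ such that
\[
f(x)\in\{\sign(h(x)),\bot\}\ \text{ for every }x\in\R^d,\qquad\text{and}\qquad \Pr_{x\sim D}[f(x)=\bot]\le\eps .
\]
\end{definition}

\subsubsection{Distributions}
The class $\ACC_{d,c_1,c_2}$ of \cite{HKL20,HKLM20} consists of the distributions with
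\[
\Pr[\|x\|>dt]\le c_1/t\qquad\text{and}\qquad \Pr[|\ip ux+b'|\le t]\le c_2t
\]
for all $t>0$, unit vectors $u$, and $b'\in\R$. We take $c_1,c_2\ge1$. For suitable absolute constants it contains the isotropic $s$-concave distributions with $s\ge-1/(2d+3)$, and in particular the isotropic log-concave ones \cite{HKL20,HKLM20}.

We use three standard facts. The first follows from Borell's inequality \cite{Bor74}, which states that $(\E|a|^p)^{1/p}\le O(p)\,\E|a|$ for every real log-concave random variable $a$ and $p\ge1$.

\begin{fact}\label{fact:borell}
There is an absolute constant $\alpha\in(0,1)$ such that every real log-concave $a$ with $\E a^2\le4$ satisfies $\E[a^2e^{\alpha|a|}]\le1/\alpha$. If also $\Var(a)\ge1/4$, then $\E|a|\ge\alpha$.
\end{fact}

\begin{fact}[\cite{AK91,LV07}]\label{fact:sample}
Given an evaluation oracle for a convex $\Lambda$-Lipschitz function $F$ on $B$, one can sample from the density proportional to $e^{-F}$ on $B$, up to total variation distance $\zeta$, in time $\poly(d,\Lambda,1/\zeta)$.
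\end{fact}

\begin{fact}[{\cite[Section 5]{LV07}}]\label{fact:lc}
For an isotropic log-concave distribution, one-dimensional marginals have density at most $1$, two-dimensional marginals have density $O(1)$, and $\Pr[\|x\|>t\sqrt d]\le e^{1-t}$ for $t>1$.
\end{fact}

\subsection{Our Results}\label{sec:results}

\subsubsection{Arbitrary Distributions}
Our main theorem restricts the mass of only one slab, the one around the target.

\begin{theorem}[Main theorem]\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following guarantee. Let $0<\gamma\le\tau\le1$ satisfy
\begin{equation}\label{eq:cond}
\tau\ \ge\ C\,d^{3/2}\,\gamma\,\ln^3\frac{d}{\lambda\gamma\eps\delta}.
\end{equation}
Let $D$ be any continuous distribution on $B$, let $\|v\|\le1$, and suppose that $\Pr_{x\sim D}[|h(x)|\le\tau]\le\eps/100$. If the oracle has advantage $\lambda$ at resolution $\gamma$, the algorithm $(\eps,\delta)$-ARPU-learns $h$ in time $\poly(d,\frac1\lambda,\frac1\gamma,\frac1\eps,\frac1\delta)$. It makes
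\[
\tilde O\left(\frac1{\lambda^2}\Big(d\log\frac1\gamma+\log\frac1\delta\Big)\log\frac1\eps\,\log\frac1\delta\right)
\]
queries, all of them fresh.
\end{theorem}

Some condition on the slab is necessary. Without one, $\Omega(1/\eps)$ queries are needed in $\R^3$ even with no noise \cite{KLMZ17}. Under Massart noise we may choose $\gamma$ freely, and for constant $\delta$ the theorem gives the noiseless margin bound of \cite{KLMZ17} multiplied by $\lambda^{-2}$. Table~\ref{tab} lists the consequences for the distributional settings of \cite{HKLM20}.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Noise, distribution & Queries in \cite{HKLM20} & Time in \cite{HKLM20} & Our queries & Our lower bound\\
\midrule
Massart, $\ACC$ & $d/\lambda^{10}$ & $\poly^{\tilde O(\lambda^{-5})}$ & $d/\lambda^2$ & $d/\lambda^2$\\
TNC, $\ACC$ & $d^{14\kappa-3}/\eps^{14(\kappa-1)}$ & exponential & $d^{3\kappa-2}/\eps^{2(\kappa-1)}$ & $d^{\kappa}/\eps^{2(\kappa-1)}$\\
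TNC, isotropic log-concave & $d^{14\kappa-3}/\eps^{14(\kappa-1)}$ & exponential & $d^{\kappa}/\eps^{2(\kappa-1)}$ & $d^{\kappa}/\eps^{2(\kappa-1)}$\\
\bottomrule
\end{tabular}
\caption{ARPU-learning halfspaces, with logarithmic factors omitted. All of our algorithms run in polynomial time. The TNC lower bounds assume polynomially many unlabeled draws, as the model of \cite{HKLM20} does.}\label{tab}
\end{table}

\subsubsection{Massart Noise}

\begin{corollary}\label{cor:massart}
Fix $c_1,c_2$, and let $D$ be the image of a distribution in $\ACC_{d,c_1,c_2}$ under an unknown invertible affine map. Under Massart noise, halfspaces are $(\eps,\delta)$-ARPU-learnable over $D$ in time $\poly(d,\frac1\lambda,\frac1\eps,\frac1\delta)$ with
\[
\tilde O\left(\frac d{\lambda^2}\log^2\frac1\eps\,\log^2\frac1\delta\right)\ \text{queries.}
\]
\end{corollary}

This includes log-concave and $s$-concave distributions that are not isotropic. The dependence on $d$ and $\eps$ is that of the noiseless learner of \cite{HKL20}.

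\subsubsection{Tsybakov Noise}

\begin{corollary}\label{cor:tnc}
Fix $c_1,c_2,m,M,\kappa,\eps_0$. Under $\tnc(m,M,\kappa,\eps_0)$, halfspaces are $(\eps,\delta)$-ARPU-learnable over $\ACC_{d,c_1,c_2}$ in time $\poly(d,\frac1\eps,\frac1\delta)$ with
$d^{3\kappa-2}\,\eps^{-2(\kappa-1)}\polylog\frac d{\eps\delta}$ queries.
\end{corollary}

The next theorem shows that Corollary~\ref{cor:massart} is optimal in $d$ and $\lambda$, and that Corollary~\ref{cor:tnc} is optimal in $\eps$, up to logarithmic factors. It applies to learners with unbounded time that may reuse points.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d,N\ge2$, $\eps\le1/1800$, and $D=\mathcal N(0,I_d)$. Suppose a learner draws at most $N$ points and $(\eps,1/10)$-ARPU-learns halfspaces over $D$ for every oracle with profile $g$. Then it makes
\[
\Omega\left(d\Big/g\Big(C\eps\sqrt{(\log N)/d}\Big)^2\right)
\]
queries in the worst case, where $C$ is an absolute constant. This holds even if errors on distinct queries are independent. For the Tsybakov profile it holds even if the oracle obeys $\tnc(m,M,\kappa,\eps_0)$, with $C$ depending on $M/m$ and $\kappa$.
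\end{theorem}

The factor $\sqrt d$ inside $g$ comes from reliability. For log-concave distributions it is the right factor for every profile.

\begin{theorem}\label{thm:lc}
There is an absolute constant $c>0$ such that the following holds. Let $D$ be isotropic log-concave on $\R^d$, $d\ge2$, let the oracle have profile $g$, and suppose $\lambda=g\big(c\eps/(\sqrt d\log\frac1\eps)\big)>0$. Then halfspaces are $(\eps,\delta)$-ARPU-learnable over $D$ in time $\poly(d,\frac1\lambda,\frac1\eps,\frac1\delta)$ with $\tilde O\big(\frac d{\lambda^2}\log\frac1\eps\log\frac1\delta\big)$ fresh queries.
\end{theorem}

In this special case one could also find the direction of $v$ by running the algorithm of \cite{ZL21} on differences of points. We give a short proof from our own lemmas.

Our results have three limits. They concern halfspaces, whereas the Massart theorem of \cite{HKLM20} covers every class of finite inference dimension. The running time in Theorem~\ref{thm:main} is polynomial in $1/\gamma$, not in $\log(1/\gamma)$. And for $\kappa>1$ over all of $\ACC_{d,c_1,c_2}$, we locate the exponent of $d$ only between $\kappa$ and $3\kappa-2$.

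\subsection{Techniques}\label{sec:tech}

\subsubsection{A Soft Center of Gravity Method}
The center of gravity method \cite{BV04} keeps a convex set of candidates for $v$ and cuts it through its centroid. We keep a log-concave density instead, as has been done to handle corrupted feedback in \cite{PPS22,AMM26}. We compare $x$ with $y$ when the mean of the density predicts a near tie but its standard deviation along $x-y$ is large. We then reweight by the leaky ReLU loss \cite{Byl94,DGT19}, measured in units of that standard deviation.

The kink in this loss lowers the total weight by a factor $1-\Omega(\lambda^2)$ for constant $\delta$, \emph{whichever answer is given}. The origin has zero loss, so this can happen only about $d/\lambda^2$ times. The assumption on the noise is needed only to show that the loss of $v$ stays small. Convexity then turns the standard deviation along any vector $z$ into an upper bound on $|\ip vz|$.

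\subsubsection{Twins}
Over an arbitrary distribution, the process may run out of useful pairs while its mean is still far from $v$. The key observation is that this outcome is also useful. By the pigeonhole principle, near ties are always plentiful. If the process has stopped, almost all of them have small standard deviation, and so are certified to have almost equal values under $h$. We call such pairs \emph{twins}. Replacing the points of a query by new twins produces a fresh query with nearly the same gap, and a majority vote removes the noise.

Sets of points with nearly equal values appear in \cite{HKLM20} as clusters. There they are found by exhaustive search for subsets whose comparisons look random, which requires an upper bound on the oracle's accuracy.

\subsubsection{Inference with Ellipsoids}
Votes over twins may be wrong when the gap is tiny, as with the imprecise comparisons of \cite{AFHN16}, so they cannot be used as exact linear constraints. We keep the idea of \cite{KLMZ17} that differences along a sorted chain infer the labels of further points. We implement it with explicit ellipsoids, which tolerate small errors. The determinant argument familiar from linear bandits \cite{DHK08} shows that few ellipsoids are needed, and sample compression \cite{LW86} gives coverage.

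\section{Learning over Arbitrary Distributions}\label{sec:main}

In this section $D$ is a continuous distribution on $B$, $v\in B$, and the oracle has advantage $\lambda$ at resolution $\gamma\le1$. The proof of Theorem~\ref{thm:main} has three steps.

\paragraph{Step 1:} Learn a test for twins under which almost every point has many of them.
\paragraph{Step 2:} Label and sort a small sample by votes over twins, and infer half of the remaining mass.
\paragraph{Step 3:} Restrict to the points not yet inferred, and repeat Step 2.

\subsection{Finding Twins}

With $\alpha$ from Fact~\ref{fact:borell}, set
\[
K=2d\ln\frac{60}{\alpha\lambda\gamma},\qquad
\eta=\frac{\alpha^2\lambda}{240\ln(2/\delta)},\qquad
T=\left\lceil\frac{4K}{\alpha\eta\lambda}\right\rceil,\qquad
A=\frac{240K}{\alpha}.
\]
Then $d\le K$, $T=O(d\lambda^{-2}\log\frac1{\lambda\gamma}\log\frac1\delta)$, and
\begin{equation}\label{eq:T}
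4K/\alpha\ \le\ \eta\lambda T\ \le\ 5K/\alpha .
\end{equation}

\begin{theorem}[Twins]\label{thm:twins}
Let $\beta\in(0,1)$. With at most $T$ fresh comparisons and in time $\poly(d,\frac1\lambda,\frac1\gamma,\frac1\beta,\frac1\delta)$, one can compute a Euclidean seminorm $\sigma$ such that the following hold with probability at least $1-2\delta$. Call $x$ and $y$ \emph{twins} if $\sigma(x-y)<\gamma$.
\begin{enumerate}
\item All twins $x,y$ satisfy $|h(x)-h(y)|\le A\gamma$.
\item For every $x$ outside a set of mass at most $\beta$, the twins of $x$ have mass at least $q=\Omega(\beta\lambda\gamma)$.
\end{enumerate}
\end{theorem}

Let $p$ be a log-concave density on $B$, and write $\sd_p(z)$ for the standard deviation of $\ip wz$ when $w\sim p$. A point $\mu\in B$ and a seminorm $\sigma(z)=(z^\top\Sigma z)^{1/2}$ form an \emph{accurate estimate} of $p$ if, for all $z$,
\[
\sd_p(z)\le\sigma(z)\le2\sd_p(z)\qquad\text{and}\qquad|\ip{\mu-\E_pw}z|\le\tfrac{\alpha\lambda}{16}\,\sigma(z).
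\]
To find one, sample by Fact~\ref{fact:sample}, let $\mu$ be the empirical mean, and let $\Sigma$ be twice the empirical covariance. In coordinates where $p$ is isotropic, Borell's inequality bounds all fourth moments. So by Chebyshev's inequality, $\poly(d,1/\lambda,T/\delta)$ samples give an accurate estimate with probability at least $1-\delta/(2T)$. No queries are involved.

\begin{algorithm}[h]
\caption{Soft center of gravity method}\label{alg:soft}
\textbf{Input:} a rule for selecting pairs. Set $F_0\equiv0$. For $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*,rightmargin=2em]
\item Compute an estimate $(\mu_t,\sigma_t)$ of the density $p_{t-1}\propto e^{-F_{t-1}}$ on $B$. Put $s_t(z)=\max\{\sigma_t(z),\gamma\}$. Call a pair $(x,y)$ \emph{balanced} if $|\ip{\mu_t}{x-y}|\le\frac{\alpha\lambda}{16}s_t(x-y)$, and \emph{wide} if $\sigma_t(x-y)\ge\gamma$.
\item The rule either halts or selects a fresh balanced pair $(x_t,y_t)$. Let $Q_t\in\{-1,+1\}$ be the answer to this comparison.
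\item With $a_t(w)=\ip w{x_t-y_t}/s_t(x_t-y_t)$, set
\[
F_t(w)=F_{t-1}(w)+\eta\big(\lambda|a_t(w)|-Q_ta_t(w)\big).
\]
\end{enumerate}
\end{algorithm}

Each $F_t$ in Algorithm~\ref{alg:soft} is convex and satisfies $F_t(0)=0$. By \eqref{eq:T}, its Lipschitz constant is at most
\begin{equation}\label{eq:lip}
3\eta T/\gamma\ \le\ 15K/(\alpha\lambda\gamma),
\end{equation}
so every estimate takes polynomial time. Our first lemma holds for arbitrary answers.

\begin{lemma}[Progress]\label{lem:progress}
Suppose that $t$ pairs have been queried, that $W_t$ of them were wide, and that the first $t$ estimates were accurate. Then
\[
\min_BF_t\ \ge\ -K+\alpha\eta\lambda\,(W_t-t/4).
\]
In particular $\min_BF_t\ge-3K$, and $W_t\le T/2$.
\end{lemma}

\begin{proof}
Let $Z_i$ be the average of $e^{-F_i}$ over $B$, so $Z_0=1$. Fix $i\le t$, let $w\sim p_{i-1}$, and put $a=a_i(w)$ and $u=\eta(Q_ia-\lambda|a|)$. Then $Z_i/Z_{i-1}=\E e^u$, where $Q_i$ is held fixed.

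The variable $a$ is log-concave. Since the pair is balanced and the estimate is accurate, $|\E a|\le\alpha\lambda/8$ and $\Var(a)\le1$. Also $|u|\le2\eta|a|\le\alpha|a|$. The inequality $e^u\le1+u+u^2e^{|u|}/2$ and Fact~\ref{fact:borell} give
\[
\frac{Z_i}{Z_{i-1}}\ \le\ 1+\frac{\alpha\eta\lambda}8-\eta\lambda\,\E|a|+\frac{2\eta^2}\alpha\ \le\ 1+\frac{\alpha\eta\lambda}4-\eta\lambda\,\E|a| .
\]
If the pair is wide, then $\Var(a)\ge1/4$, so $\E|a|\ge\alpha$. Hence $\ln Z_t\le\alpha\eta\lambda(t/4-W_t)$.

Now fix any $w\in B$ and let $r_0=\alpha\lambda\gamma/60$. The ball $(1-r_0)w+r_0B$ lies in $B$ and has relative volume $r_0^d=e^{-K/2}$. Its points are within $2r_0$ of $w$, so by \eqref{eq:lip} we have $F_t\le F_t(w)+K/2$ on it. Thus $\ln Z_t\ge-K-F_t(w)$. The two bounds on $\ln Z_t$ give the displayed inequality. The last two claims follow from \eqref{eq:T} and $F_t(0)=0$.
\end{proof}

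Next we show that a point of nearly minimal loss cannot be many standard deviations from the mean.

\begin{lemma}\label{lem:depth}
Let $F$ be convex and continuous on $B$, let $p\propto e^{-F}$, and let $u\in B$ satisfy $F(u)\le\min_BF+\Delta$. Then for all $z$,
\[
|\ip{u-\E_pw}z|\ \le\ 8(d+\Delta)\sd_p(z).
\]
\end{lemma}

\begin{proof}
Let $\bar w=\E_pw$ and $S=\{w\in B:|\ip{w-\bar w}z|\le2\sd_p(z)\}$. By Chebyshev's inequality, $p(S)\ge3/4$. Put $\theta=1/(2(d+\Delta))$. Convexity gives $F((1-\theta)w+\theta u)\le F(w)+\theta\Delta$ for all $w\in B$, so
\[
p\big((1-\theta)S+\theta u\big)\ \ge\ (1-\theta)^de^{-\theta\Delta}\,p(S)\ \ge\ 3/8 .
\]
This set therefore meets $S$. That is, some $w\in S$ has $(1-\theta)w+\theta u\in S$. It follows that $\theta|\ip{u-\bar w}z|\le4\sd_p(z)$.
\end{proof}

To apply this to $v$, we must control $F_t(v)$. Its increments are large when $v$ is many standard deviations from the mean, and Lemma~\ref{lem:depth} bounds that distance only while $F_t(v)$ is small. A stopping argument handles both quantities together.

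\begin{lemma}[Certificate]\label{lem:cert}
For every selection rule, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item At every step $t$ that is reached, $|\ip vz|\le A\,\sigma_t(z)$ for all $z\in\R^d$.
\item If $T$ pairs are queried, then at most $T/2$ are wide, and $\sum_{t\le T}|a_t(v)|\le6T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
Y_t=F_t(v)+\frac{\eta\lambda}2\sum_{i\le t}|a_i(v)|-2\eta\lambda t .
\]
Call step $t$ \emph{good} if the first $t$ estimates are accurate and $Y_0,\dots,Y_{t-1}\le K/\alpha$. This is determined before $Q_t$ is revealed.

At a good step, \eqref{eq:T} gives $F_{t-1}(v)\le11K/\alpha$. By Lemma~\ref{lem:progress}, both $v$ and $0$ then satisfy the hypothesis of Lemma~\ref{lem:depth} for $F_{t-1}$, with $\Delta=14K/\alpha$. Applying it to both points gives
\begin{equation}\label{eq:cert}
|\ip vz|\ \le\ 16(d+\Delta)\sd_{p_{t-1}}(z)\ \le\ A\,\sigma_t(z)\qquad\text{for all }z.
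\end{equation}
In particular, $a=a_t(v)$ satisfies $|a|\le A$.

Condition on everything up to the choice of the pair at a good step. We claim $\E[Q_ta]\ge2\lambda(|a|-1)$. If the gap has absolute value at least $\gamma$, then $\E[Q_ta]\ge2\lambda|a|$. Otherwise $|a|<1$, and $\E[Q_ta]\ge0$. Hence the increment
\[
Y_t-Y_{t-1}=\eta\big(\tfrac32\lambda|a|-Q_ta\big)-2\eta\lambda
\]
has mean at most $-\eta\lambda|a|/2$. Its two possible values are $2\eta|a|$ apart. With $\theta=\lambda/(\eta A)$, Hoeffding's lemma and $|a|\le A$ give
\[
\E\,e^{\theta(Y_t-Y_{t-1})}\ \le\ \exp\big(-\theta\eta\lambda|a|/2+\theta^2\eta^2a^2/2\big)\ \le\ 1 .
\]
So $e^{\theta Y_t}$ is a supermartingale if we stop it when the rule halts or just before the first step that is not good. By Ville's maximal inequality, the stopped $Y_t$ ever exceeds $K/\alpha$ with probability at most
$e^{-\theta K/\alpha}=e^{-\lambda/(240\eta)}\le\delta/2$.
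Some estimate is inaccurate with probability at most $\delta/2$.

Outside these two events every step is good, and \eqref{eq:cert} proves the first claim. If $T$ pairs are queried, Lemma~\ref{lem:progress} bounds the number of wide ones. Moreover $Y_T\le K/\alpha$, so
\[
\frac{\eta\lambda}2\sum_{t\le T}|a_t(v)|=Y_T-F_T(v)+2\eta\lambda T\ \le\ \frac K\alpha+3K+2\eta\lambda T\ \le\ 3\eta\lambda T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
Let $J=\lceil32/(\alpha\lambda\gamma)\rceil$, $q=\beta/(4J)$, and $\zeta=q\beta/2$. Run Algorithm~\ref{alg:soft} with the following rule. Draw $\lceil\ln(T/\delta)/\zeta\rceil$ new pairs from $D\times D$. Select one that is both balanced and wide, and halt if there is none. Since $D$ has no atoms, the selected pair is almost surely fresh.

Assume the conclusions of Lemma~\ref{lem:cert}. Every queried pair is wide, so the rule must halt at some step $t\le T$. Output $\sigma=\sigma_t$. The first property is then the first claim of that lemma.

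By a union bound over the steps, except with probability $\delta$ the halting step satisfies
\begin{equation}\label{eq:halt}
\Pr_{x,y\sim D}[(x,y)\text{ is balanced and wide}]\le\zeta .
\end{equation}
Divide $B$ into $J$ slabs, by cutting the range $[-1,1]$ of $\ip{\mu_t}x$ into equal intervals. Two points of the same slab form a balanced pair, so they are either twins or balanced and wide.

The slabs of mass less than $2q$ have total mass at most $\beta/2$. Suppose $x$ lies in any other slab and its twins have mass less than $q$. Then $(x,y)$ is balanced and wide for a set of $y$ of mass more than $q$. By \eqref{eq:halt} and Markov's inequality, such points $x$ have mass at most $\zeta/q=\beta/2$. This proves the second property.
\end{proof}

\subsection{Inference from Approximate Answers}

An answer is \emph{$\rho$-accurate} if it is correct or the gap of the query has absolute value at most $\rho$. Votes over twins will supply such answers. We first note that they suffice to sort approximately.

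\begin{lemma}\label{lem:sort}
If merge sort is run on at most $n$ points with $\rho$-accurate comparisons, then $h(x)\le h(y)+\rho\lceil\log_2n\rceil$ whenever $x$ precedes $y$ in the output.
\end{lemma}

\begin{proof}
Suppose two lists satisfy the claim with error $e$, and consider their merge. Let $x$ precede $y$, where the two come from different lists. When $x$ was output, it was reported smaller than the head $y'$ of the other list, and $y'$ equals or precedes $y$. So $h(x)\le h(y')+\rho\le h(y)+e+\rho$. Each level of the recursion thus adds at most $\rho$.
\end{proof}

For a sequence $y_1,\dots,y_l$ of points, define
\[
\Gamma_j=\frac{\tau^2}{16}I_d+\sum_{i<j}(y_{i+1}-y_i)(y_{i+1}-y_i)^\top,\qquad
E_j=\{x:(x-y_j)^\top\Gamma_j^{-1}(x-y_j)\le1\}.
\]
We call $E_1\cup\dots\cup E_l$ the \emph{region} of the sequence.

\begin{lemma}[Robust inference]\label{lem:infer}
Let $0<\tau\le1$. There is an integer $k=O(d\log(2/\tau))$ such that, given $x_1,\dots,x_n\in B$, one can find in polynomial time a subsequence of length at most $k$ whose region contains every $x_i$. Suppose further that, for some $\rho'\ge0$,
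\[
h(x_1)\ge\tau-\rho',\qquad h(x_i)\le h(x_j)+\rho'\ \text{ for all }i<j,\qquad(\sqrt k+2)\rho'\le\tau/2 .
\]
Then $h>0$ on the whole region.
\end{lemma}

\begin{proof}
Let $y_1=x_1$. Given $y_1,\dots,y_j$, let $y_{j+1}$ be the first point after $y_j$ that is not in $E_j$, and stop if there is none. The region of the resulting sequence $y_1,\dots,y_l$ contains every $x_i$.

With $z=y_{j+1}-y_j$ we have $\det\Gamma_{j+1}=(1+z^\top\Gamma_j^{-1}z)\det\Gamma_j>2\det\Gamma_j$. The trace of $\Gamma_l$ is at most $d\tau^2/16+4(l-1)$. So by the AM--GM inequality, $u=(l-1)/d$ satisfies $2^u\le1+64u/\tau^2$. This forces $u=O(\log(2/\tau))$, which gives $k$.

For the second claim, let $H_i=\max_{i'\le i}h(y_{i'})$. This sequence is nondecreasing, and $0\le H_i-h(y_i)\le\rho'$. Hence each difference $h(y_{i+1})-h(y_i)$ is within $\rho'$ of the nonnegative number $H_{i+1}-H_i$. By the triangle inequality,
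\begin{align*}
(v^\top\Gamma_jv)^{1/2}&\le\frac\tau4+\Big(\sum_{i<j}\big(h(y_{i+1})-h(y_i)\big)^2\Big)^{1/2}
\le\frac\tau4+H_j-H_1+\sqrt k\,\rho'\\
&\le h(y_j)-\frac{3\tau}4+(\sqrt k+2)\rho'\ \le\ h(y_j)-\frac\tau4 .
\end{align*}
For $x\in E_j$, the Cauchy--Schwarz inequality gives $h(x)\ge h(y_j)-(v^\top\Gamma_jv)^{1/2}\ge\tau/4$.
\end{proof}

\subsection{The Learner}

Let $k\ge2$ be as in Lemma~\ref{lem:infer}, let $C'$ be a large absolute constant, and set
\[
I=\lceil\log_2(1/\eps)\rceil,\qquad\delta'=\frac\delta{8I},\qquad
n=\Big\lceil C'\Big(k\ln k+\ln\frac1{\delta'}\Big)\Big\rceil,\qquad
r=\Big\lceil\frac1{\lambda^2}\ln\frac{n^2}{\delta'}\Big\rceil .
\]

\begin{algorithm}[h]
\caption{ARPU-learning halfspaces with fresh queries}\label{alg:main}
Run Theorem~\ref{thm:twins} with $\beta=\eps/100$ and with $\delta'$ in place of $\delta$. Set $f\equiv\bot$. Repeat $I$ times, then return $f$:
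\begin{enumerate}[leftmargin=*,rightmargin=2em]
\item Let $U=\{x:f(x)=\bot\}$. Estimate $D(U)$ from $O(\log(1/\delta')/\eps)$ unlabeled points. If the estimate is at most $3\eps/4$, return $f$.
\item Draw a sample $S$ of $n$ points from $D$ conditioned on $U$. For each $x\in S$, draw $O(nr/q)$ new points from $D$ and reserve $nr$ twins of $x$ among them. Discard $x$ if there are too few.
\item To \emph{simulate} a query on $S$, ask it $r$ times, each time replacing its points by unused reserved twins, and take the majority answer.
\item Simulate the labels of the remaining points. With simulated comparisons, merge sort the positive points into increasing order and the negative points into decreasing order. Delete the first $\lfloor n/20\rfloor$ points of each list.
\item Apply Lemma~\ref{lem:infer} to each nonempty list. Set $f=+1$ on the region of the positive list and $f=-1$ on the region of the negative list.
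\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Algorithm~\ref{alg:main}, cutting off the rejection sampling of $S$ after $O(n/\eps)$ draws. A point of $S$ takes part in at most $n$ simulated queries, so its reserved twins suffice, and all real queries are fresh. Assume the conclusions of Theorem~\ref{thm:twins}, which fail with probability at most $2\delta'$. Put
\[
\rho=(2A+1)\gamma,\qquad\rho'=\rho\lceil\log_2n\rceil .
\]
Write $L=\ln\frac d{\lambda\gamma\eps\delta}$. Then $A,k=O(dL)$ and $\log n=O(L)$. So for $C$ large enough, \eqref{eq:cond} implies $(\sqrt k+2)\rho'\le\tau/2$, and in particular $\rho\le\tau$.

Call $x$ \emph{bad} if $|h(x)|\le\tau$ or its twins have mass less than $q$. Bad points have mass at most $\eps/50$. In a given round, each of the following fails with probability at most $\delta'$ when the earlier ones hold.
\begin{enumerate}[label=(\alph*)]
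\item The algorithm returns only if $D(U)\le\eps$, and continues only if $D(U)\ge\eps/2$. This is a Chernoff bound.
\item Rejection sampling produces $n$ points, again by a Chernoff bound.
\item At most $n/20$ points of $S$ are bad. Indeed, each is bad with probability at most $1/25$.
\item Only bad points are discarded for lack of twins. This is a Chernoff bound and a union bound over $S$.
\item Every simulated answer is $\rho$-accurate. Replacing points by twins changes a gap by at most $2A\gamma$. So if the gap exceeds $\rho$ in absolute value, each of the $r$ votes has its sign with conditional probability at least $1/2+\lambda$. By the Azuma--Hoeffding inequality the majority errs with probability at most $e^{-2\lambda^2r}\le\delta'/n^2$. A round has at most $n^2$ simulated queries.
\end{enumerate}

\paragraph{Reliability:} Suppose the positive list is nonempty after the deletion. By (c), one of its first $\lfloor n/20\rfloor+1$ points before the deletion, say $x'$, is not bad. Then $|h(x')|>\tau\ge\rho$, so by (e) its label is correct and $h(x')>\tau$. The first surviving point $x_1$ equals or follows $x'$, so Lemma~\ref{lem:sort} gives $h(x_1)\ge\tau-\rho'$. The same lemma gives the ordering hypothesis of Lemma~\ref{lem:infer}. Hence $h>0$ on the region labeled $+1$. The argument for the negative list is the same with $-h$ in place of $h$.

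\paragraph{Coverage:} By (c) and (d), at least $17n/20$ points of $S$ survive, and all of them lie in the two regions. These regions are determined by two sequences of at most $k$ indices into $S$. There are at most $(n+1)^{2k}$ choices of such sequences.

Fix one choice and condition on the points it indexes, of which there are at most $2k\le n/10$. The other points are independent draws from $D$ conditioned on $U$. If the two regions cover less than half the mass of $U$, then by Hoeffding's inequality they contain at least $3n/4$ of these other points with probability at most $e^{-n/8}$. Since $(n+1)^{2k}e^{-n/8}\le\delta'$, the round halves $D(U)$ except with a further probability $\delta'$. After $I$ rounds, $D(U)\le\eps$. The total failure probability is at most $(2+6I)\delta'\le\delta$.

\paragraph{Query Complexity:} Finding twins takes $O(d\lambda^{-2}\log\frac1{\lambda\gamma}\log\frac1{\delta'})$ queries, and the rounds take $O(Irn\log n)$. Since $k=O(d\log(1/\gamma))$, the sum is within the stated bound.

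\paragraph{Time Complexity:} Finding twins takes polynomial time by Theorem~\ref{thm:twins}. Each round draws $O(n/\eps+n^2r/q)$ points, where $1/q=O(1/(\eps\lambda\gamma))$. Evaluating $f$ means testing membership in at most $2kI$ explicit ellipsoids.
\end{proof}

\section{Massart and Tsybakov Noise}\label{sec:apps}

\subsection{Lower Bound}

We first show that a reliable classifier reveals $\Omega(d)$ bits about a perturbation of $v$ of length only $O(\eps/\sqrt d)$. We then hide that perturbation in the noise, in the manner of Castro and Nowak's bound for thresholds \cite{CN08}.

Let $n=d-1$ and $\theta=600\eps/\sqrt n$. Write points as $x=(x_0,x')\in\R\times\R^n$, and for $s\in\{-1,+1\}^n$ define
\[
h_s(x)=\frac{x_0+\theta\ip s{x'}/\sqrt n}{\sqrt{1+\theta^2}},\qquad h_0(x)=\frac{x_0}{\sqrt{1+\theta^2}} .
\]
Each $h_s$ has a unit normal. Say that $f$ is \emph{consistent} with $h_s$ if $f(x)\in\{\sign(h_s(x)),\bot\}$ for all $x$.

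\begin{lemma}\label{lem:list}
Let $\eps\le1/1800$. If $f$ abstains on Gaussian mass at most $\eps$, then it is consistent with at most $2^{n/2}$ of the functions $h_s$.
\end{lemma}

\begin{proof}
Suppose the set $W$ of consistent $s$ is larger. Since $\sum_{i\le n/10}\binom ni\le2^{0.47n}$, the Sauer--Shelah lemma gives a set $P$ of more than $n/10$ coordinates on which $W$ realizes every sign pattern. Given $x'$, choose $s^+,s^-\in W$, depending only on $x'_P$, that agree on $P$ with $\sign(x')$ and $-\sign(x')$ respectively.

Then $\ip{s^+-s^-}{x'}$ equals $2\|x'_P\|_1$ plus a term that is symmetric given $x'_P$. A standard Gaussian exceeds $0.6$ in absolute value with probability more than $1/2$. So $2\|x'_P\|_1\ge0.6|P|$ with probability at least $1/2$, and $\ip{s^+-s^-}{x'}\ge0.06n$ with probability at least $1/4$. Also $\|x'\|\le3\sqrt n$ with probability at least $8/9$. Both events hold with probability more than $1/8$.

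For such $x'$, the zeros of $h_{s^+}$ and $h_{s^-}$ in the variable $x_0$ lie in $[-1,1]$ and are at least $36\eps$ apart. The classifier must abstain between them, where the density of $x_0$ exceeds $0.24$. So it abstains on mass at least $36\cdot0.24\,\eps/8>\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta=2\theta\sqrt{2\ln(40N)}$, and fix a constant $\Lambda\ge2$. For a query, write $u_s$ and $u_0$ for its gaps under $h_s$ and $h_0$. Call it \emph{far} if $|u_0|>\Lambda\Delta$, and \emph{typical for $s$} if $|u_s-u_0|\le\Delta$. We define persistent oracles that answer distinct queries independently.
\begin{itemize}
\item The reference oracle answers a far query by $\sign(u_0)$ with probability $1/2+g(|u_0|+\Delta)$. It answers any other query by a fair coin.
\item The oracle for $h_s$ behaves like the reference oracle on queries that are far and typical for $s$. It answers any other query correctly with probability exactly $1/2+g(|u_s|)$.
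\end{itemize}
On a far typical query, $u_s$ and $u_0$ have the same sign, and $|u_s|\le|u_0|+\Delta\le\frac{\Lambda+1}{\Lambda-1}|u_s|$. So the oracle for $h_s$ has profile $g$. For the Tsybakov profile, it obeys $\tnc(m,M,\kappa,\eps_0)$ once $\Lambda$ is so large that $(\frac{\Lambda+1}{\Lambda-1})^{\kappa-1}\le M/m$.

Choose $s$ uniformly. Given $s$, the difference $h_s(x)-h_0(x)$ is a centered Gaussian of variance at most $\theta^2$. So with probability at least $19/20$, all $N$ points have $|h_s(x)-h_0(x)|\le\Delta/2$, and every available query is typical. Modify the oracle for $h_s$ so that it copies the reference oracle on queries that are not typical. The learner still succeeds with probability at least $0.85$.

Let $\mathbb P_1$ be the joint law of $s$ and the learner's entire view under the modified oracle, and let $\mathbb P_0$ be the same under the reference oracle. The two oracles differ only on queries that are typical and not far. There $|u_s|\le(\Lambda+1)\Delta$, and the reference answer is a fair coin. The divergence of a coin with advantage $a$ from a fair coin is at most $4a^2$. If the learner makes at most $Q$ queries, the chain rule gives
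\[
\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\ \le\ 4Q\,g\big((\Lambda+1)\Delta\big)^2 .
\]
Consider the event that the output abstains on mass at most $\eps$ and is consistent with $h_s$. Under $\mathbb P_1$ it has probability at least $0.85$. Under $\mathbb P_0$ the output is independent of $s$, so by Lemma~\ref{lem:list} it has probability at most $2^{-n/2}<0.71$. By the data processing inequality, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\Omega(n)$. Since $\Delta=O(\eps\sqrt{(\log N)/d})$, the theorem follows.
\end{proof}

\subsection{Weak Distributional Conditions}

Let $D\in\ACC_{d,c_1,c_2}$ and $R=4c_1d/\eps$. Points with $\|x\|>R$ have mass at most $\eps/4$, and we abstain on them. Condition $D$ on the remaining points, and divide both $x$ and $h$ by $R$. With $\tau=\eps/(400c_2R)$, the slab $|h|\le\tau$ now has mass at most $\eps/200$. For any $\gamma_0>0$, the oracle has advantage $\lambda=g(\gamma_0)$ at resolution $\gamma=\gamma_0/R$. So Theorem~\ref{thm:main} applies, with $\eps/2$ in place of $\eps$, whenever
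\begin{equation}\label{eq:gamma0}
400\,C\,c_2\,d^{3/2}\,\gamma_0\,\ln^3\frac{2dR}{\lambda\gamma_0\eps\delta}\ \le\ \eps .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:tnc}]
Take $\gamma_0=c\,\eps/(d^{3/2}\ln^3\frac d{\eps\delta})$, where $c>0$ is small in terms of the fixed parameters. Then $\lambda=m\gamma_0^{\kappa-1}$. The logarithm in \eqref{eq:gamma0} is $O(\ln\frac d{c\eps\delta})$, so \eqref{eq:gamma0} holds for small $c$. The number of queries is $d\lambda^{-2}\polylog\frac d{\eps\delta}$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:massart}]
Suppose first that $D\in\ACC_{d,c_1,c_2}$. Then \eqref{eq:gamma0} holds for $\gamma_0=(\lambda\eps\delta/(c_1c_2d))^{C''}$, with $C''$ a large absolute constant. Thus $\log(1/\gamma)=O(\log\frac{c_1c_2d}{\lambda\eps\delta})$, and Theorem~\ref{thm:main} gives the stated bounds. They remain valid if $c_1,c_2$ are as large as $\poly(d/\delta)$.

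Now let $D$ be an affine image of $D_0\in\ACC_{d,c_1,c_2}$. Draw $d+1$ points, and change coordinates by the affine map that sends them to $0,e_1,\dots,e_d$. The resulting distribution is the one obtained by applying the same construction to $D_0$ and the preimages of these points. With probability at least $1-\delta$, each preimage has norm at most $2c_1d(d+1)/\delta$ and lies at distance at least $\delta/(2c_2(d+1))$ from the affine hull of the others. In that case the map applied to $D_0$ and its inverse have coefficients bounded by $\poly(d/\delta)$. So the new distribution lies in $\ACC_{d,c_1',c_2'}$ with $c_1',c_2'=\poly(d/\delta)$. Massart noise is unaffected by the change of coordinates and by rescaling $h$, so the first case applies. Finally, replace $\delta$ by $\delta/2$.
\end{proof}

\subsection{Log-Concave Distributions}

Over a log-concave distribution, the second claim of Lemma~\ref{lem:cert} identifies the direction of $v$. What remains is a one-dimensional search.

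\begin{proof}[Proof of Theorem~\ref{thm:lc}]
Let $R=\sqrt d\,(1+\ln(4/\eps))$ and $\gamma_0=c_0\eps/R$, where $c_0$ is a small absolute constant. For $c$ small enough, $g(\gamma_0)\ge\lambda$. By Fact~\ref{fact:lc}, points with $\|x\|>R$ have mass at most $\eps/4$. We abstain on them, and let $D'$ be $D$ conditioned on the rest.

\paragraph{Step 1 (direction):} Run Algorithm~\ref{alg:soft} on the points $x/R$, with $\gamma=\gamma_0/R$. We describe the rule in the original units. Let $u_t=\mu_t/\|\mu_t\|$, or any unit vector if $\mu_t=0$, and let $\omega=\alpha\lambda\gamma_0/16$. Select a pair from $D'\times D'$ conditioned on $|\ip{u_t}{x-y}|\le\omega$. Such a pair is balanced.

By Chebyshev's inequality, $|\ip{u_t}x|\le2$ with $D'$-probability at least $1/2$. Cover $[-2,2]$ by at most $5/\omega$ intervals of length $\omega$. By the Cauchy--Schwarz inequality, the conditioning event has probability at least $\omega/20$, so rejection sampling is efficient. Planar marginals of $D'$ have density $O(1)$. Hence there is an absolute $c'\in(0,1)$ such that, for every unit $u'\perp u_t$, the selected pair has $|\ip{u'}{x_t-y_t}|\le c'$ with probability at most $1/100$.

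Let $\theta_t$ be the sine of the angle between $u_t$ and $v$. Taking $u'$ along the component of $v$ orthogonal to $u_t$, we get
\begin{equation}\label{eq:angle}
|\ip v{x_t-y_t}|\ \ge\ c'\theta_t-\gamma_0
\end{equation}
with conditional probability at least $99/100$. Since $T\ge5000\ln(1/\delta)$, the Azuma--Hoeffding inequality shows that \eqref{eq:angle} fails at no more than $T/50$ steps, except with probability $\delta$.

Call a step \emph{narrow} if its pair is not wide, and assume the conclusions of Lemma~\ref{lem:cert}. At least $T/2$ steps are narrow, and at these $a_t(v)=\ip v{x_t-y_t}/\gamma_0$. At most $T/10$ steps have $|a_t(v)|>60$. Since $T/10+T/50<T/4$, a strict majority of the narrow steps have $\theta_t\le\theta:=61\gamma_0/c'$.

The sine of the angle is a metric on lines. Among the vectors $u_t$ of narrow steps, choose one, $u$, that is within $2\theta$ of a strict majority of them. Such a $u$ exists, and it is within $3\theta$ of $v$. So $u$ or $-u$ is within Euclidean distance $5\theta$ of $v$. Put $\rho=5\theta R$, and choose $c_0$ so that $\rho\le\eps/48$. Then $\rho\ge\gamma_0$, and there is an unknown function $\ell(s)=\pm s+b$ with
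\[
|h(x)-\ell(\ip ux)|\le\rho\qquad\text{whenever }\|x\|\le R .
\]

\paragraph{Step 2 (threshold):} Divide the ball into $J=\lceil2R/\rho\rceil$ slabs of width $\rho$ orthogonal to $u$. Using unlabeled points, find a family of slabs that includes all those of mass at least $\eps/(4J)$ and none of mass below $\eps/(8J)$. To \emph{test} a slab of this family, take the majority label of $O(\lambda^{-2}\log(\log J/\delta))$ new points in it. If its center $s$ has $|\ell(s)|>3\rho$, then throughout the slab $h$ has the sign of $\ell(s)$ and $|h|\ge\gamma_0$. So with probability at least $1-\delta$, each of $O(\log J)$ tests returns a sign $y$ with $y\,\ell(s)\ge-3\rho$.

Test the first and last slabs of the family. If they disagree, use binary search to find two consecutive slabs of the family that disagree. We obtain at most two intervals $[s,s']$ that together contain all the centers, each with the same answer $y$ at both ends. Since $\ell$ has slope $\pm1$, we have $y\,\ell\ge2\rho$ on $[s+5\rho,s'-5\rho]$. Label $x$ by $y$ if $\|x\|\le R$ and $\ip ux$ lies in this smaller interval. These labels are correct.

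We abstain outside the ball, on slabs outside the family, and on at most four intervals of $\ip ux$ of length $6\rho$. By Fact~\ref{fact:lc}, the total mass is at most $\eps/4+\eps/4+24\rho\le\eps$.

\paragraph{Query Complexity:} Step 1 makes $T=O(d\lambda^{-2}\log\frac d{\lambda\eps}\log\frac1\delta)$ queries, and Step 2 makes $O(\lambda^{-2}\log J\log(\log J/\delta))$. All rejection sampling can be cut off after polynomially many draws. The failure probability is $O(\delta)$, and rescaling $\delta$ completes the proof.
\end{proof}

\end{document}
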